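# Generalization Gaps Are Conserved Across Groups: A Distribution-Free Law for ℓ₂-Regularized Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network that fits its training set often generalizes far worse on small groups than on large ones, and a strong ℓ₂ penalty can repair this. We determine how training behavior translates into test behavior, group by group, for integer-weight ReLU networks of unrestricted depth and width, without any model of the data. Take any network that minimizes a group-wise training objective plus an ℓ₂ penalty. Up to ε in total variation, its test distribution is its training distribution with the predictions shuffled inside the cells of a fixed partition. For distinct training inputs of moderate dimension, this holds for every distribution and every large sample size outside a bounded number of windows. The windows cannot be removed.

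It follows that two groups sharing an attribute have generalization gaps inversely proportional to their sizes, under any importance weights, group adjustments or penalty strength. We use this law to show why regularization is needed for worst-group accuracy and how much is needed. The same theorem yields the feature calibration and agreement conjectures of Nakkiran and Bansal for these networks, at almost every scale.

## 1 Introduction

Sagawa et al. (2020a) found that overparameterized networks trained by empirical risk minimization (ERM) and by group distributionally robust optimization (DRO) fail in the same way. Both fit every training group and do well on average, and both generalize poorly on the rare groups. DRO helps only after the ℓ₂ penalty is raised by orders of magnitude or training is stopped early. They proposed $C/\sqrt{n_g}$ as a heuristic for the generalization gap of a group of size $n_g$, and asked for a theory of average versus worst-group generalization.

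Later explanations treat linear or kernel models, usually on Gaussian mixtures. Norm-based bounds apply to deep networks and arbitrary data. However, they only bound gaps from above, so they cannot say which group will fail.

We prove a two-sided law for deep networks and arbitrary data (Section 3). It says that such a network *makes each prediction equally often on training and test inputs, within every region that it could have learned to recognize.* Labels may be noisy or deterministic, and the network may be arbitrarily far from the Bayes classifier.

The law explains why overfitting lands on small groups. Consider photographs with land backgrounds, a few of which show waterbirds. The network answers "waterbird" equally often at training and test time. Each additional missed waterbird is therefore matched by one additional false alarm on a landbird. The two groups receive the same *number* of additional errors, so their generalization gaps satisfy

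$$n_{\text{small}}\,\delta_{\text{small}}\;\approx\;n_{\text{large}}\,\delta_{\text{large}}.$$

From this we derive the pattern observed by Sagawa et al. (Section 4). A minimum-norm interpolator has at most twice the best average error, yet it can be almost always wrong on a group. A stronger penalty makes group DRO nearly optimal. The strength required grows inversely with the mass of the smallest group, up to a logarithm. Finally, we show that regularized DRO is approximately an importance weighting, although these networks are not convex (Section 5).

## 2 Setup

An example consists of an input $x\in\{0,1\}^d$ and a group $g\in\{1,\dots,m\}$, and the group determines the label $y$. We draw $n$ examples independently from a distribution $P$. We write $\hat P$ for their empirical distribution and $\pi_g$ for the mass of group $g$. Subscripts denote marginal and conditional laws. Mutual information is $I$ under $P$ and $\hat I$ under $\hat P$. Entropies and divergences use natural logarithms.

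**Networks.** A network is a finite sequence of units. Each unit applies $(\cdot)_+$ to an integer combination of the input bits, the constant 1, and earlier units. If the last unit has value $v$, the prediction is
$$\hat y=f_\theta(x)=\min(v,K-1).$$
The $K$ outputs may represent labels or quantized logits. The sum of the squared weights is $\|\theta\|_2^2$, and the *rate* of the network is
$$\rho(\theta)=\|\theta\|_2^2\,\frac{\ln n}{n}.$$
Rate $\ln K+o(1)$ suffices to fit arbitrary labels on $n$ distinct inputs (Lemma 3). Constant rates therefore include the overparameterized regime.

**Training.** The *table* of a network records, for each group $g$ and output $s$, how many training examples of group $g$ receive output $s$. A network is *efficient* if no network with the same table has smaller norm. Every minimizer of
$$\Phi(\text{table of }\theta)+\lambda\|\theta\|_2^2,\qquad \lambda>0,$$
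is efficient, even if $\Phi$ and $\lambda$ are chosen after seeing the data. This covers ERM, group importance weighting, group DRO and group-adjusted DRO, with any loss. Minimum-norm interpolators are also efficient.

**Features.** A *feature* $h$ is a tuple of network outputs, the $j$-th clipped to $k_j\ge2$ values. We set $|h|=\prod_jk_j$ and let $\rho(h)$ be the sum of the rates. The empty tuple is the constant feature.

## 3 From training predictions to test predictions

### 3.1 Test predictions are shuffled training predictions

**Theorem 1.** *Fix $\varepsilon\in(0,1)$, integers $m,K,M\ge2$, and $R\ge1$. There are constants $T,\Gamma,n_0$ such that, for every $d$ and every $P$, there are at most $T$ windows $[n_j,\Gamma n_j)$ with the following property.*

*Let $n\ge n_0$ lie outside the windows, with $d\le n/\ln^4n$. Then there is a feature $c$, not depending on the sample, with $|c|\le(MK)^T$ and $\rho(c)\le\varepsilon$, such that every feature $h$ with $|h|\le M$ and $\rho(h)\le R$ satisfies:*

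*(a) $I(g;h\mid c)\le\varepsilon^2$.*

*(b) Put $b=(c,h)$. With probability at least $1-\varepsilon$, either two training inputs coincide or every efficient network obeys*
$$\mathrm{TV}\big(P_{b,g,\hat y},\ \hat P_{b,g}\,\hat P_{\hat y\mid b}\big)\le\varepsilon.\tag{1}$$
*In the latter case, in particular,*
$$\mathrm{TV}\big(P_{h,\hat y},\ \hat P_{h,\hat y}\big)\le\varepsilon.\tag{2}$$

The second distribution in (1) results from randomly permuting the training predictions inside each cell of $b$. Taking $h$ constant, (1) gives the test error on every group in terms of the training predictions and the partition $c$. One event covers all objectives and the whole regularization path.

The constants $T$ and $\Gamma$ are polynomial in $1/\varepsilon$ and do not depend on $P$ or $d$. If two independent inputs coincide with probability $2^{-\Omega(d)}$, the admissible sample sizes span $\Omega(d)$ doublings, and the windows cover only $O(1)$ of them.

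We say that a claim with tolerance $\varepsilon$ holds *at almost every scale* if it holds with these quantifiers. That is, for $n\ge n_0$ outside at most $T$ windows, and $d\le n/\ln^4n$, the probability that the inputs are distinct and the claim fails is at most $\varepsilon$. Here $T,\Gamma,n_0$ depend only on $\varepsilon$ and the fixed constants in the claim.

**Proof idea.** There are only $\ln m$ nats to learn about the group. At most scales, then, a small feature $c$ already captures whatever networks of constant rate can learn. A counting argument shows that a network must pay approximately
$$\rho(\theta)\ \ge\ \hat I(g;\hat y\mid c)+\mathbb E\,\mathrm{KL}\big(\hat P_{\hat y\mid c}\,\big\|\,P_{\hat y\mid c}\big).$$
The first term pays for memorization. The second pays for predicting with different frequencies on training and test inputs. We construct a network with the same table that pays only the first term, with leading constant exactly one. An efficient network has nothing left for the second term. Full proofs are in Appendix A.

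### 3.2 Some sample sizes must be excluded

For an interpolator, (2) with constant $h$ says that false positives and false negatives have equal mass. This can fail just after a large amount of structure has been learned.

**Counterexample 1.** *There is $\varepsilon_0>0$ such that, for every large $n$, some distribution with $d=O(\log n)$ and two equally likely labels has the following property. With probability $1-o(1)$, the inputs are distinct, and every minimum-norm interpolator has a test error on label 0 that exceeds its test error on label 1 by at least $\varepsilon_0$.*

### 3.3 Interpolators are calibrated on every learnable feature

Nakkiran and Bansal (2020) call a map $L$ with $M$ values *$\xi$-distinguishable* if the learner, trained on $n$ inputs labeled by $L$, has expected test error at most $\xi$. For natural distributions, they conjectured that an interpolator $f$ trained on the true labels makes $(L(x),f(x))$ and $(L(x),y)$ $\xi$-close in total variation. They also conjectured that two independently trained interpolators agree about as often as each is correct.

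**Corollary 1.** *Let the groups be the labels, and let the learner return a minimum-norm interpolator. At almost every scale:*

*(a) If the inputs are distinct with probability at least $1-\varepsilon/8$, then for each fixed $\xi$-distinguishable $L$, the laws of $(L(x),f(x))$ and $(L(x),y)$ are within $2\xi+\varepsilon$ in total variation.*

*(b) Interpolators $f_1,f_2$ from independent samples satisfy $|P(f_1=f_2)-P(f_1=y)|\le\varepsilon$.*

## 4 Average versus worst-group generalization

We now take binary labels, $K=2$, and groups $g=(a,y)$, where $a=a(x)$ is an attribute such as the background. Fix $R\ge1$ and assume that $a$ is a feature of rate at most $R$.

Let $\mathcal F$ be the set of networks of rate at most $R$. It is large enough to fit arbitrary training labels. Write $\mathcal R_g$ and $\hat{\mathcal R}_g$ for the test and training error rates on group $g$, and set $\delta_g=\mathcal R_g-\hat{\mathcal R}_g$.

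### 4.1 Generalization gaps are inversely proportional to group size

**Corollary 2.** *At almost every scale, every efficient network satisfies, for every attribute value $a$,*
$$\big|\pi_{a,0}\,\delta_{a,0}-\pi_{a,1}\,\delta_{a,1}\big|\le\varepsilon.$$

Weights, adjustments and penalties can change the common value of these two products, but they cannot make them differ. Within an attribute, the gaps scale as $1/n_g$. The heuristic $C/\sqrt{n_g}$ has the form of a valid upper bound, but it does not give their ratio.

### 4.2 Low training error is tolerable on average and costly for small groups

Let $e_a=\min_{f\in\mathcal F}P(a(x)=a,\ f(x)\ne y)$ be the least achievable error mass on attribute $a$.

**Corollary 3.** *At almost every scale, the following hold for every group $g=(a,y)$.*

*(a) Every efficient network with overall training error $\tau$ has $\pi_g\mathcal R_g\ge(e_a-\tau)/2-\varepsilon$.*

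*(b) Every minimum-norm interpolator has $\pi_g\mathcal R_g\le e_a+\varepsilon$. Its average error is at most twice the best average error in $\mathcal F$, plus $\varepsilon$.*

At zero training error, the error rate of group $g$ is thus between $e_a/(2\pi_g)$ and $e_a/\pi_g$, up to the tolerance. The rare label takes half of the errors made on its attribute. An efficient network can avoid this only by making training errors, whatever its objective.

### 4.3 A strong penalty makes group DRO nearly optimal

Fix $\Lambda>0$ and $\pi_0>0$, and assume that every $\pi_g\ge\pi_0$. For any adjustments $\alpha_g$, possibly zero, let
$$\hat\theta\in\arg\min_\theta\ \max_g\{\hat{\mathcal R}_g(\theta)+\alpha_g\}+\Lambda\rho(\theta).\tag{3}$$
This is an ℓ₂ penalty with $\lambda=\Lambda\ln n/n$.

**Proposition 1.** *At almost every scale, every group satisfies*
$$\mathcal R_g(\hat\theta)+\alpha_g\le\min_{f\in\mathcal F}\max_{g'}\{\mathcal R_{g'}(f)+\alpha_{g'}\}+\frac1{8\Lambda\pi_g}+\varepsilon.$$
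*ERM with the same penalty has average error within $1/(8\Lambda)+\varepsilon$ of the best in $\mathcal F$.*

The usual oracle inequality would add $\Lambda R$ for the comparator's norm, which makes it vacuous for strong penalties. Here that term is absent. The next example shows that the dependence on $1/\pi_g$ is necessary up to a logarithm.

**Example 1.** Fix $\pi,\nu\in(0,1/2)$. Let $a$ be a fair bit and let $y\ne a$ with probability $\pi$. Independently, let a core bit $u$ differ from $y$ with probability $\nu$. The input is $(a,u)$ followed by $\lceil3\log_2n\rceil$ random bits. Predicting $u$ has error $\nu$ on every group. With $H$ the binary entropy, the following hold up to $o(1)$ terms as $n\to\infty$.

- Minimum-norm interpolators have average error at most $2\pi$ and worst-group error at least $1-2\pi/\nu$.
- Unadjusted DRO has worst-group error at least $1-(\Lambda H(\pi)+2\pi)/\nu$ and at most $\nu+1/(4\Lambda\pi)$.

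For fixed $\nu$ and small $\pi$, DRO is almost always wrong on the rare groups when $\Lambda\ll1/(\pi\ln(1/\pi))$. It matches the core bit when $\Lambda\gg1/\pi$.

## 5 Group DRO as importance weighting

Sagawa et al. (2020a) showed that a DRO solution minimizes some weighted risk in convex problems, and that this can fail without convexity. For our networks the equivalence returns approximately, because the cost of memorization is a mutual information and hence convex.

**Proposition 2.** *In the setting of Section 4.3, at almost every scale, there is a probability vector $q$, depending on the sample, such that every solution of (3) minimizes $\sum_gq_g\hat{\mathcal R}_g(\theta)+\Lambda\rho(\theta)$ to within $\varepsilon$.*

## 6 Related work

**Overparameterization and small groups.** Sagawa et al. (2020b), Kini et al. (2021), and Lai and Muthukumar (2024) analyze linear classifiers on mixture models. Wald et al. (2023) show, in a Gaussian model, that linear interpolators with a margin cannot be invariant. Zhai et al. (2023) show that reweighting does not change the limit of training for linear models and wide networks in the kernel regime. Theorem 1 needs neither linearity nor a data model, and it covers every penalty strength.

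**Minimal networks.** The closest work is by Manoj and Srebro (2023) on shortest programs and Harel et al. (2024) on minimum-size threshold networks. Our strategy of matching a counting bound with a memorization construction comes from them.

Given a small teacher with error $e$, Harel et al. obtain average error $2e(1-e)$ under independent label noise, and the upper bound $1-2^{-H_2(e)}$ under arbitrary noise, where $H_2$ is entropy in bits. Their results need no exceptional windows. Ours need no teacher or noise model, and determine the joint law of groups and predictions. Zhu and Srebro (2025) find the worst-case limiting average error along a description-length regularization path. Musat (2026) relates minimum weight norm to Kolmogorov complexity divided by its logarithm, the same normalization as our rate.

**Distributional generalization.** Nakkiran and Bansal (2020) support their conjectures with experiments and prove them for the nearest-neighbor rule. Kulynych et al. (2022) obtain distributional generalization from differential privacy. Our networks may memorize their whole training set.

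**Techniques.** Lemma 2 is an entropy-increment argument in the style of Tao (2006) and Trevisan et al. (2009). Excluding a few scales follows Błasiok et al. (2024), who exclude a few network sizes to obtain multicalibration of population loss minimizers. Lemma 3 combines the table circuits of Lupanov (1958), random source coding, and a filter cascade related to Chazelle et al. (2004). Pippenger (1977) connected circuit size with rate–distortion theory. Weissman and Ordentlich (2005) showed that near-optimal source codes have constrained empirical distributions, which is the principle behind Lemma 4.

## 7 Discussion

A network of minimal norm spends its weights on assigning predictions to particular training examples. It spends almost none on changing how often those predictions are made elsewhere. This fixes how the generalization gap is divided between groups, and it explains why worst-group accuracy needs more regularization than average accuracy.

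The result has clear limits. It concerns global minimizers over integer weights and over architectures, and it makes no claim about SGD or real weights. The threshold $n_0$ from the proof is far beyond practical sample sizes, and the input dimension must be below $n$. The error is additive, so the law is informative for groups whose mass is large compared with $\varepsilon$. A version for groups of vanishing mass remains open.

## A Proofs

Throughout, $d\le n/\ln^4n$. We use two facts about the empirical law $\hat Q$ of $k$ independent draws from a law $Q$ on $A$ symbols (Cover and Thomas, 2006, Theorems 11.2.1 and 11.1.4):
$$\Pr[\mathrm{KL}(\hat Q\|Q)>t]\le(k+1)^Ae^{-kt},\tag{4}$$
$$\Pr[\hat Q=Q']\ge(k+1)^{-A}e^{-k\,\mathrm{KL}(Q'\|Q)}.\tag{5}$$
In (5), $Q'$ is any law whose probabilities are multiples of $1/k$.

Let $z$ be a fixed function of an example with a bounded number of values. By (4), any fixed continuous function on the simplex, such as a conditional mutual information, differs at $\hat P_z$ and $P_z$ by $o(1)$ in probability. This is uniform in $P$ and $z$. All $o(1)$ terms below are uniform in this sense.

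### A.1 Counting networks

**Lemma 1.** *Fix $R,A,K$ and $\gamma>0$, and let $n$ be large.*

*(a) For each integer $W\le Rn/\ln n$, networks with $\|\theta\|_2^2\le W$ compute at most $n^W$ functions.*

*(b) Let $z$ be a fixed function of an example with at most $A$ values. With probability $1-o(1)$, every network of rate at most $R$ satisfies $\mathrm{KL}(\hat P_{z,\hat y}\|P_{z,\hat y})\le\rho(\theta)+\gamma$.*

*Proof.* Delete edges of weight zero, and repeatedly delete units without incoming edges, which are identically zero. If the last unit is deleted, represent the zero function by an empty list. Otherwise list the $E\le W$ remaining edges in order of their target units.

The weights are nonzero integers whose absolute values sum to at most $W$. There are $\sum_E2^E\binom WE=3^W$ such sequences. For each edge, also record its source and whether it is the last edge into its unit. This determines the network, so there are at most $(6(W+d+1))^W\le n^W$ functions.

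For (b), apply (4) with $t=W\ln n/n+\gamma$ to each function counted in (a), and sum over $W\le n$. The failure probability is at most $(n+1)^{AK+1}e^{-\gamma n}$. ∎

### A.2 A small feature is sufficient at almost every scale

Call a feature $c$ *$(\gamma,M,R)$-sufficient* at sample size $n$ if $\rho(c)\le\gamma$ and $I(g;h\mid c)\le\gamma$ for every feature $h$ with $|h|\le M$ and $\rho(h)\le R$.

**Lemma 2.** *Let $\gamma\in(0,1)$, $R\ge1$, $T=\lceil\ln m/\gamma\rceil$ and $\Gamma=(2RT/\gamma)^2$. For every $P$, every $n\ge3$ outside at most $T$ windows $[n_j,\Gamma n_j)$ has a $(\gamma,M,R)$-sufficient feature with at most $M^T$ values.*

*Proof.* Start with constant $c$ and visit $n=3,4,\dots$ in order. While some $h$ with $|h|\le M$ and rate at most $R$ at the current $n$ has $I(g;h\mid c)>\gamma$, append $h$ to $c$ and record $n_j=n$. Each step reduces the entropy of $g$ given $c$ by more than $\gamma$, so there are at most $T$ steps in total.

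If $n$ is outside the windows, no step occurs at $n$, so the information condition holds. Every earlier step has $s=n/n_j\ge\Gamma$. The feature appended at that step now has rate at most
$$\frac Rs\cdot\frac{\ln n}{\ln n_j}\le\frac{R(1+\ln s)}s\le\frac{2R}{\sqrt s}\le\frac\gamma T.$$
Hence $\rho(c)\le\gamma$. ∎

### A.3 Reproducing a table at the optimal rate

**Lemma 3.** *Fix $m,K,A$ and $\gamma>0$, and let $n$ be large. Let $c$ be a feature with $|c|\le A$. Let $x_1,\dots,x_n$ be distinct, with arbitrary groups $g_i$ and outputs $s_i\in\{0,\dots,K-1\}$. Let $\mu$ be the empirical law of $(c(x_i),g_i,s_i)$, and let $I_\mu$ be $I(g;s\mid c)$ under $\mu$. Then some network has exactly the table of the pairs $(g_i,s_i)$, and*
$$\rho(\theta)\le\rho(c)+I_\mu+\gamma.$$

*Proof.* The *cost* of a component is its contribution to $\|\theta\|_2^2$. Boolean gates cost $O(1)$, since $u\wedge v=(u+v-1)_+$ and $\neg u=(1-u)_+$. Converting between bits and a boundedly clipped integer also costs $O(1)$, since $\mathbf 1[v\ge j]=(v-j+1)_+-(v-j)_+$.

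A *hash* is a uniformly random affine map over $\mathbb F_2$ from the input to $O(\ln n)$ bits. Its values at distinct inputs are uniform and pairwise independent, and it costs $O(d\ln n)$. We use $O(\ln n)$ hashes, whose total rate is $o(1)$.

**Step 1: storing an array.** Fix $\zeta\in(0,1)$. We claim that an array of $N=2^k\le n^2$ bits, addressed by $k$ bits, costs at most
$$(1+\zeta)\frac N{\log_2n}+n^{1-\zeta/4}.\tag{6}$$

Let $J\in[\ln^4n,2\ln^4n)$ be a power of two. If $N\le J$, a disjunctive normal form suffices. Otherwise arrange the array in $N/J$ rows and $J$ columns. The indicator of a given row or column is one unit of cost $O(\ln^2n)$.

Cut the columns into $\lceil J/\sigma\rceil$ strips of width at most $\sigma=\lfloor(1-\zeta/3)\log_2n\rfloor$. For every subset of every strip, create a unit that sums the indicators of its columns. These units cost $O(J2^\sigma)$ in total.

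For each row, select from each strip the subset on which that row has ones. The selected units sum to the row's entry in the addressed column. Add the row indicator, subtract 1 and apply $(\cdot)_+$. Finally, sum the resulting units over all rows. The total cost is
$$\frac NJ\Big(\frac J\sigma+O(\ln^2n)\Big)+O(J2^\sigma),$$
which gives (6) for large $n$.

**Step 2: encoding most examples.** Let $\beta_0$ be a large constant and $Q=AmK$. We write $\omega$ for positive quantities that depend only on $\beta_0,m,K,A$ and tend to zero as $\beta_0\to\infty$.

Choose powers of two $B$ and $D$ with $\beta=n/B\in[\beta_0,2\beta_0)$ and $D\in[\beta^3,2\beta^3)$. Hash each input to one of $B$ buckets and one of $D$ positions. Call a bucket *typical* if its examples have distinct positions and its vector of $(c,g,s)$ counts is within $\beta^{3/4}$ of $\beta\mu$ in $\ell_1$.

By pairwise independence, the expected $\ell_1$ deviation is at most $\sqrt{Q\beta}$. The expected number of colliding pairs in a bucket is at most $\beta^2/D$. A bucket is therefore atypical with probability at most $\sqrt Q\beta^{-1/4}+1/\beta$.

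A typical bucket $U$ has at most $2\beta$ examples. By uniform continuity, its own empirical conditional mutual information $I_U$ satisfies $|U|I_U\le r$, where $r=\beta(I_\mu+\omega)$.

A *codeword* assigns an output to each pair consisting of a position and a cell of $c$. Draw one as follows. For each cell $j$, choose $p_j$ uniformly among the empirical laws of nonempty output sequences of length at most $2\beta$. There are at most $(2\beta+1)^K$ such laws. Then draw the entries for cell $j$ independently from $p_j$.

Fix a typical bucket. With probability at least $(2\beta+1)^{-AK}$, each relevant $p_j$ equals the bucket's empirical law of $s$ given $c=j$. Now apply (5) to each pair $(j,g)$. The divergences, weighted by the counts, sum to $|U|I_U$. So the codeword reproduces the bucket's $(c,g,s)$ counts exactly with probability at least $(2\beta+1)^{-2Q}e^{-r}$.

Draw $2^t$ independent codewords, where
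$$t=\big\lceil\log_2\big(\beta(2\beta+1)^{2Q}e^r\big)\big\rceil,\qquad\text{so}\qquad t\ln2\le\beta(I_\mu+\omega).$$
A typical bucket has no matching codeword with probability at most $e^{-\beta}$. Fix a hash and codewords for which all but an $\omega$ fraction of buckets are typical and matched. Each such bucket contains at least $\beta-\beta^{3/4}$ examples. The remaining buckets thus contain at most $\tau n$ examples, where $\tau=\omega$.

Store the index of a matching codeword for each matched bucket, and any index for the others, in $t$ arrays of $B$ bits. By (6), these have total rate at most $(1+\zeta)(I_\mu+\omega)+o(1)$. The output is a function of the index, the position and the cell. These comprise $O(1)$ bits, so decoding costs $O(1)$.

**Step 3: correcting the rest.** It remains to output $s_i$ on at most $\tau n$ exceptional examples without changing any other training prediction.

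Hash into $N_1\in[\sqrt\tau n,2\sqrt\tau n)$ slots, with $N_1$ a power of two. Use a bit array to mark the slots hit by exceptional examples. For some hash, at most $n\cdot\tau n/N_1\le\sqrt\tau n$ other examples land in marked slots. We store the desired output for every example in a marked slot. There are at most $2\sqrt\tau n$ of these.

When $k$ of them remain, hash into a power-of-two number of slots in $[2k,4k)$. Some hash leaves at least half of them alone in their slots. Flag exactly those slots, store the corresponding outputs, and repeat with the remaining examples. On a marked input, the network returns the output at its first flagged level. On other inputs it uses Step 2.

There are $O(\ln n)$ levels and $O(\sqrt\tau n)$ stored bits. By (6), the correction has rate $O(\sqrt\tau)+o(1)$.

The table is now exact, and the total rate is at most
$$\rho(c)+(1+\zeta)(I_\mu+\omega)+O(\sqrt\tau)+o(1).$$
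Since $I_\mu\le\ln K$, it suffices to take $\zeta$ small, then $\beta_0$ large, then $n$ large. ∎

### A.4 The cost of changing prediction frequencies

**Lemma 4.** *Let $P$ and $\hat P$ be laws of finite-valued variables $(b,g,s)$, where $s$ has $K$ values. Suppose that $I(g;s\mid b)\le\gamma$ and $\mathrm{TV}(P_{b,g},\hat P_{b,g})\le\sqrt\gamma$. Put $\Delta=\mathbb E_{b\sim\hat P}\,\mathrm{TV}(P_{s\mid b},\hat P_{s\mid b})$. Then*
$$\mathrm{KL}(\hat P\|P)\ge\hat I(g;s\mid b)+\tfrac12\Delta^2-4\sqrt K\gamma^{1/4},$$
$$\mathrm{TV}(P,\hat P_{b,g}\hat P_{s\mid b})\le2\sqrt\gamma+\Delta.$$

Neither bound depends on the number of values of $b$. This matters because that number grows as $\gamma$ shrinks in Lemma 2.

*Proof.* Write $p=P_{s\mid b}$, $\hat p=\hat P_{s\mid b}$ and $r=(p+\hat p)/2$. Conditional laws on null cells are chosen arbitrarily. Let $P'=\hat P_{b,g}\,p$. Pinsker's inequality and the hypotheses give $\mathrm{TV}(P,P')\le2\sqrt\gamma$. The second claim follows by the triangle inequality.

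For $\tau>0$ define
$$u(b,g,s)=\frac{\hat P(s\mid b,g)}{r(s\mid b)+\tau}\in[0,1/\tau].$$
Since $p\hat p\le r^2$,
$$\mathbb E_{P'}u=\mathbb E_{b\sim\hat P}\sum_s\frac{p\hat p}{r+\tau}\le1,\qquad\text{so}\qquad\mathbb E_Pu\le1+\frac{2\sqrt\gamma}\tau.$$
Next,
$$\mathbb E_{\hat P}\ln u=\hat I(g;s\mid b)+\mathbb E_{b\sim\hat P}\mathrm{KL}(\hat p\|r)-\mathbb E_{\hat P}\ln(1+\tau/r).$$
The middle term is at least $\Delta^2/2$ by the inequalities of Pinsker and Jensen. The last expectation is at most $2K\tau$, because $\hat p\le2r$. Now use $\mathrm{KL}(\hat P\|P)\ge\mathbb E_{\hat P}\ln u-\ln\mathbb E_Pu$, and set $\tau=\gamma^{1/4}/\sqrt K$. ∎

### A.5 Proof of Theorem 1

Set $\gamma=(\varepsilon/7)^8/K^2$. Lemma 2 supplies the windows and a $(\gamma,MK,R+\ln K+1)$-sufficient feature $c$. This proves (a).

Fix $h$ and put $b=(c,h)$. For large $n$, the following hold together with probability at least $1-\varepsilon$:

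- $\mathrm{TV}(P_{b,g},\hat P_{b,g})\le\sqrt\gamma$;
- $\hat I(g;h\mid c)\le2\gamma$;
- the conclusion of Lemma 1(b), for $z=(b,g)$ and rates up to $\ln K+1$.

Assume these events and that the inputs are distinct. Let $\theta$ be efficient. We will only use that its rate is within $\gamma$ of the least rate for its table.

Lemma 3 with the constant feature gives $\rho(\theta)\le\ln K+2\gamma$. Sufficiency therefore applies to the feature $(h,f_\theta)$, and the chain rule gives $I(g;\hat y\mid b)\le\gamma$.

Applying Lemma 3 with $c$, and then the chain rule,
$$\rho(\theta)\le\hat I(g;\hat y\mid c)+3\gamma\le\hat I(g;h\mid c)+\hat I(g;\hat y\mid b)+3\gamma\le\hat I(g;\hat y\mid b)+5\gamma.$$
In the other direction, Lemmas 1 and 4 give
$$\rho(\theta)+\gamma\ge\hat I(g;\hat y\mid b)+\tfrac12\Delta^2-4\sqrt K\gamma^{1/4}.$$
Hence $\Delta^2\le20\sqrt K\gamma^{1/4}$. By Lemma 4, the distance in (1) is at most
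$$2\sqrt\gamma+\Delta\le7K^{1/4}\gamma^{1/8}=\varepsilon.$$
Summing out $c$ and $g$ gives (2). ∎

### A.6 Proofs of the corollaries

We apply Theorem 1 with a tolerance $\varepsilon'$ that is sufficiently small in terms of $\varepsilon$ and $m$.

**Corollary 1.** For an interpolator, $\hat P_{h,\hat y}=\hat P_{h,y}$. So (2) gives $\mathrm{TV}(P_{h,\hat y},P_{h,y})\le\varepsilon'+o(1)$ for each fixed admissible $h$.

For (a), Lemma 3 shows that a minimum-norm interpolator of $L$ on distinct inputs has rate at most $\ln M+1$. Conditional on distinctness, its expected error is at most $\xi/(1-\varepsilon/8)\le\xi+\varepsilon/4$. Some fixed network $h$ of that rate therefore differs from $L$ with probability at most $\xi+\varepsilon/4$. Replacing $h$ by $L$ changes each of the two laws by at most this amount.

For (b), condition on the first sample and take $h=f_1$, whose rate is at most $\ln K+1$. ∎

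**Corollary 2.** We have
$$P(a(x)=a,\ \hat y=1)=\pi_{a,1}-\pi_{a,1}\mathcal R_{a,1}+\pi_{a,0}\mathcal R_{a,0},$$
and the same identity holds for the empirical quantities. By (2) with $h=a$, the two left-hand sides differ by at most $\varepsilon'$. The empirical group masses are $\pi_g+o(1)$. Subtracting the identities proves the claim. ∎

**Corollary 3.** Efficient networks have rate at most $\ln2+o(1)$, so they belong to $\mathcal F$. The two test error masses on attribute $a$ therefore sum to at least $e_a$. By Corollary 2 they differ by at most $\tau+\varepsilon'+o(1)$. This proves (a).

For (b), use Theorem 1 with $M=m$, rate bound $2R$, and $h=a$. Put $\eta=P(y=1\mid b)$. By (1), each group on attribute $a$ has error mass at most
$$\mathbb E\big[\mathbf 1[a(x)=a]\,\eta(1-\eta)\big]+\varepsilon'+o(1).$$
For $f\in\mathcal F$, Theorem 1(a) applied to $(a,f)$ gives $I(g;f\mid b)\le\varepsilon'^2$. Pinsker's inequality then gives
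$$e_a\ge\mathbb E\big[\mathbf 1[a(x)=a]\min(\eta,1-\eta)\big]-\varepsilon'.$$
The group bound follows from $\eta(1-\eta)\le\min(\eta,1-\eta)$. Summing over groups gives the average bound, because $\sum_ae_a$ is at most the best average error in $\mathcal F$. ∎

### A.7 Proofs for group DRO

Comparison with the zero network shows that every minimizer of the penalized DRO, ERM or weighted objective has rate at most $1/\Lambda$. Take $\gamma$ small, and let $c$ be the $(\gamma,2,\max(R,1/\Lambda))$-sufficient feature from Lemma 2.

**Proposition 1.** Let $f^*\in\mathcal F$ attain the population minimum $V^*$ in the statement. It does not depend on the sample, so $\hat I(g;f^*\mid c)\le2\gamma$ with probability $1-o(1)$. By Lemma 3, a network of rate at most $4\gamma$ has the same table. Therefore
$$\hat{\mathcal R}_g(\hat\theta)+\alpha_g+\Lambda\rho(\hat\theta)\le V^*+4\Lambda\gamma+o(1).$$
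Let $\hat\pi_g$ be the empirical mass of group $g$. Lemma 1(b), the chain rule and Pinsker's inequality give $2\hat\pi_g\delta_g^2\le\rho(\hat\theta)+\gamma$. Thus
$$\delta_g\le\Lambda\big(\rho(\hat\theta)+\gamma\big)+\frac1{8\Lambda\hat\pi_g}.$$
Add the two displays. For ERM, repeat the argument with average errors and with 1 in place of $\hat\pi_g$. ∎

**Proposition 2.** For a conditional law $\kappa(s\mid c,g)$, let $E_g(\kappa)$ be the error on group $g$ under $\hat P_{c,g}\kappa$. Let $I(\kappa)$ be the corresponding value of $I(g;s\mid c)$. The errors are linear in $\kappa$, and $I(\kappa)$ is continuous and convex. By the minimax theorem, some $q$ satisfies
$$V:=\min_\kappa\Big[\max_g\{E_g(\kappa)+\alpha_g\}+\Lambda I(\kappa)\Big]=\min_\kappa\Big[\sum_gq_g\{E_g(\kappa)+\alpha_g\}+\Lambda I(\kappa)\Big].$$
Round a minimizer of the first expression to integer counts and apply Lemma 3. This shows that the value of (3) is at most $V+2\Lambda\gamma+o(1)$. The weighted objective at $\hat\theta$, including the constant $\sum_gq_g\alpha_g$, is no larger.

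Conversely, Lemmas 1 and 4 with $b=c$ show that every network of rate at most $1/\Lambda$ has $\rho(\theta)\ge\hat I(g;\hat y\mid c)-7\gamma^{1/4}$. The minimum of the weighted objective is therefore at least $V-7\Lambda\gamma^{1/4}$. Taking $\gamma$ small proves the claim. ∎

**Example 1.** The inputs are distinct with probability $1-o(1)$. The feature $c=(a,u)$ is sufficient at every large $n$, so the preceding proofs apply without windows.

Within an attribute, the likelihood ratio between the two groups is at most $1/\nu$. Hence every classifier has $1-\mathcal R_{\rm small}\le\mathcal R_{\rm large}/\nu$. For efficient networks, Corollary 2 gives $\mathcal R_{\rm large}\le\hat{\mathcal R}_{\rm large}+2\pi+o(1)$.

An interpolator has $\hat{\mathcal R}_{\rm large}=0$. Lemma 3 with the feature $a$ provides an interpolator of rate at most $H(\pi)+o(1)$. Comparing with it shows that DRO has $\hat{\mathcal R}_{\rm large}\le\Lambda H(\pi)+o(1)$. This proves both lower bounds. The upper bounds follow from Corollary 3(b) and Proposition 1, since predicting $a$ has average error $\pi$ and the smallest groups have mass $\pi/2$. ∎

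### A.8 Proof of Counterexample 1

Let $C$ be a large constant and $k=\lfloor n/C\rfloor$. Write $x=(u,v)$, with $\lceil3\log_2n\rceil$ bits in each part. Draw independent uniform keys $u_1,\dots,u_k$. Under label 0, $x$ is uniform. Under label 1, $u$ is a random key and $v$ is independent and uniform. Probabilities below are over both the keys and the sample. The training inputs are distinct with probability $1-o(1)$.

**Lower bound on the rate.** Fix a function $f$ and put $\phi(u)=\Pr_v[f(u,v)=1]$. Then $\mathcal R_0=\mathbb E_u\phi(u)$ does not depend on the keys, and $\mathcal R_1=1-\frac1k\sum_j\phi(u_j)$.

Given the keys, $f$ interpolates with probability at most $e^{-n(\mathcal R_0+\mathcal R_1)/2}$. Convexity gives $e^{-t(1-\phi)}\le\phi+e^{-t}$, so
$$\mathbb E\big[\mathbf 1[f\text{ interpolates}]\,e^{n\mathcal R_1/4}\big]\le e^{-n\mathcal R_0/2}\,\mathbb Ee^{-n\mathcal R_1/4}\le e^{-n\mathcal R_0/2}\big(\mathcal R_0+e^{-C/4}\big)^k.$$
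Apply Markov's inequality with an extra factor $e^{\sqrt n}$, and take a union bound using Lemma 1(a). With probability $1-o(1)$, every interpolator of rate at most 1 satisfies
$$\rho(\theta)\ge\frac{\mathcal R_1}4+\frac{\mathcal R_0}2-\frac1C\ln\big(\mathcal R_0+e^{-C/4}\big)-o(1).$$

**Upper bound on the rate.** With probability $1-o(1)$, there are $n_-=(1/2+o(1))n$ examples of label 0, and their $u$-parts and the keys are all distinct. Apply Lemma 3 to these $n'=k+n_-$ strings, with constant $c$ and with $g=s$ equal to the label. Gibbs' inequality gives
$$n'H(k/n')\le k\ln(C/2)-n_-\ln(1-2/C).$$
A minimum-norm interpolator therefore has
$$\rho(\theta)\le\frac{\ln(C/2)+1}C+\frac2{C^2}+o(1).$$

**Comparison.** Put $t=C(\mathcal R_0+e^{-C/4})/2$. For large $C$ and then large $n$, the two bounds imply
$$\frac{C\mathcal R_1}4+(t-1-\ln t)\le\frac3C.$$
Both terms on the left are nonnegative. Hence $\mathcal R_1\le12/C^2$. For large $C$ we also have $t\ge3/4$, so $\mathcal R_0\ge1/C$. The claim follows with $\varepsilon_0=1/(2C)$. By averaging, some fixed choice of keys has failure probability $o(1)$. ∎
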